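# One Rainbow or Many? A Sharp Threshold for Langevin-Trained Orthogonal Networks to Forget Their Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide networks trained from different initializations often learn the same representations up to rotations. The rainbow model of Guth et al. (2024) explains this by assuming that aligned weights are samples from fixed distributions. We ask when training produces such distributions.

We consider fully-connected networks of any fixed depth, with orthogonal weights and a bounded smooth non-linearity. They are trained on a fixed non-degenerate dataset by Langevin dynamics in the feature-learning scaling. The objective is a convex loss minus the log-determinants of the hidden kernels, weighted by $\gamma/2$ times the temperature. The initial law may be any law with non-degenerate kernels and a density at most exponential in the width $m$.

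For $\gamma\ge1$, we prove that all such initializations lead to the same rainbow network. It solves a convex problem over all layers jointly, and the squared error on weights and kernels at time $t$ is $O(e^{-ct}+1/m)$. For every $\gamma<1$, we construct a problem whose kernels remember the initialization for a time exponential in $m$. We also address the conjecture of Guth et al. that convergence of activations implies the rainbow structure of the weights. It is false for general networks. For the trained networks above, it holds at most times for every $\gamma>0$, and for $\gamma=0$ if the non-linearity is analytic.

## 1. Introduction

Two training runs of a deep network never return the same weights. Their hidden activations $\hat\phi_j$ nevertheless define similar kernels when the layers are wide (Kornblith et al., 2019):

$$\langle\hat\phi_j(x),\hat\phi_j(x')\rangle\approx k_j(x,x').\tag{1}$$

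Guth et al. (2024) derived (1) from a model of the weights. In a *rainbow network*, the neurons of layer $j$ are independent samples of a distribution $\pi_j$, rotated to match the activations of layer $j-1$.

Their work leaves two questions open. The first is dynamical: does training lead to a rainbow network, and do the $\pi_j$ depend on where it started? The second is their conjecture that (1) conversely forces the aligned weights of different runs to have the same distribution.

With one hidden layer, noisy gradient descent forgets its initialization because the loss is convex in the distribution of neurons. Deep networks are not convex in $(\pi_j)_j$. However, we may describe a neuron by its vector $u$ of pre-activations on the training set. If $\mu_j$ is the law of $u$ at layer $j$, a unit bound on the spectral norm of the weights becomes

$$\int uu^{\top}\,d\mu_{j}(u)\preccurlyeq\int\sigma(u)\sigma(u)^{\top}\,d\mu_{j-1}(u).\tag{2}$$

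Both sides are linear in the distributions, so these networks form a convex set at any depth.

Convexity of this set does not make the learned representation unique. The change of variables from weights to pre-activations has a Jacobian, which adds a concave log-determinant of each kernel to the free energy. We show that this term can trap the dynamics, and that cancelling it removes every trap.

This paper makes the following contributions, for the networks and initializations specified in Section 2.1.

- If the objective compensates the Jacobian ($\gamma\geq1$), training converges exponentially fast to a single rainbow network. The rate does not depend on the width, and the remaining squared error is $O(1/m)$, uniformly in time (Theorems 1 and 2).
- The threshold is sharp in the worst case. For every $\gamma<1$, uniqueness can fail with two hidden layers (Theorem 3).
- On both sides of the threshold, at most times, the variance of the kernels across runs controls the distance of the weights to a rainbow network (Theorem 4). This proves the conjecture of Guth et al. in our setting. Without an assumption on training, the conjecture is false (Proposition 1).

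Section 2 introduces the model and the convex problem. Section 3 states the results on training. Proofs are in the appendices.

### 1.1 Related work

**Mean-field Langevin dynamics.** For one hidden layer, convergence to a unique neuron distribution goes back to Mei et al. (2018). Nitanda et al. (2022) and Chizat (2022) obtained exponential rates by comparing the current distribution with the Gibbs measure of a linearized objective. Chen et al. (2022) and Chewi et al. (2024) proved finite-width versions. We borrow this comparison. These results require a convex energy of particles in a fixed Euclidean space, which the weights of a deep network do not provide.

**Deep networks in the feature-learning regime.** Yang and Hu (2021) obtain deterministic kernels after finitely many steps from a given initial distribution. Nguyen and Pham (2023) and Chen et al. (2025) prove optimality of the loss under convergence assumptions. Tsipory et al. (2026) bound the training loss of deep networks trained with noise. A small loss does not identify the hidden layers. To our knowledge, none of these results gives a limit of the hidden representations that is common to different initial distributions.

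**Convex formulations.** Fang et al. (2019) obtain convexity by importance weighting, with a particular regularizer. The closest formulation to (2) is that of Jacot et al. (2022). They express weight decay with the same pairs of Gram matrices, and obtain a problem that is convex in each layer separately. Chen (2024) also describes layers by laws of pre-activations.

**Bayesian networks.** Layerwise free energies and their stationarity equations appear in Yang et al. (2023) and Lauditi et al. (2025). Rubin et al. (2024) relate coexisting phases to grokking. Log-determinants of activations are established objectives in representation learning (Yu et al., 2020). Here their weight is only of the order of the temperature.

## 2. Orthogonal rainbow networks

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\mathcal W$ for the associated quadratic Wasserstein distance.

### 2.1 Networks and training

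**Architecture.** The network has $J$ hidden layers of width $m$, and $L=J+1$ weight matrices $W=(W_1,\dots,W_L)\in SO(m)^L$. An input $x\in\mathbb R^d$ is padded with zeros to give $\hat\phi_0(x)\in\mathbb R^m$. Then

$$h_j(x)=\sqrt m\,W_j\hat\phi_{j-1}(x),\qquad \hat\phi_j(x)=\frac{\sigma(h_j(x))}{\sqrt m},\qquad \hat f(x)=\frac1m\sum_{i=1}^m h_{Li}(x).$$

Thus $\hat f=\langle\hat\theta,\hat\phi_J\rangle$ for the trained unit vector $\hat\theta=W_L^\top\mathbf 1/\sqrt m$. Let $\hat k_j(x,x')=\langle\hat\phi_j(x),\hat\phi_j(x')\rangle$, and let $\hat K_j$ be its Gram matrix on the training inputs $X=(x_1,\dots,x_n)$.

**Standing assumptions.** The non-linearity is smooth, and $\sigma,\sigma',\sigma''$ are bounded. The $n$ functions $w\mapsto\sigma(\langle w,x_k\rangle)$ are linearly independent. The loss $\ell:\mathbb R^n\to\mathbb R$ is smooth and convex.

**Dynamics.** For an inverse temperature $\beta>0$ and a parameter $\gamma\ge0$, let

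$$\mathcal E(W)=\beta\,\ell\big(\hat f(X)\big)-\frac\gamma2\sum_{j=1}^J\log\det\hat K_j .$$

Training is the Langevin diffusion on $SO(m)^L$, equipped with the Frobenius metric, whose generator is

$$\frac1m\Delta-\langle\nabla\mathcal E,\nabla\rangle.\tag{3}$$

Its drift is the back-propagated gradient projected on the tangent space. It moves each $\hat\phi_j$ at a speed of order one, which is the feature-learning scaling. We write $\rho_t$ for the law of $W$ at time $t$.

**Definition 1.** An initial law is *$b$-admissible* if its density with respect to the Haar measure is at most $e^{bm}$, and if $\hat K_j\succcurlyeq b^{-1}\mathrm{Id}$ for all $j$ on its support.

For large $b$, the Haar measure is admissible after conditioning on an event whose probability tends to one. We may also condition on exponentially rare events, so admissible laws can have very different kernels and weight distributions.

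Constants $c,C>0$ may depend on $X,\sigma,\ell,J,\beta,\gamma,b$. They never depend on $m$ or $t$, and we always take $m\ge C$.

### 2.2 Alignment and sampling

**Aligned weights.** Write the polar decomposition of the $m\times n$ activation matrix as

$$\hat\phi_j(X)=Q_jB_j,\qquad B_j=\hat K_j^{1/2},\qquad Q_j^\top Q_j=\mathrm{Id}.$$

If $\hat K_j$ is singular, take any measurable choice of $Q_j$. For the input layer, $Q_0$ is the padding map and $B_0=\hat K_0=\mathrm{Id}_d$. The matrix $Q_j^\top$ is the Procrustes alignment of the activations to $\hat K_j^{1/2}$.

The aligned weights are $U_j=W_jQ_{j-1}$. This matrix has $r_j$ orthonormal columns, with $r_1=d$ and $r_j=n$ for $j\ge2$. Let $z_{ji}$ be the rows of $\sqrt m\,U_j$, and let $u_{ji}=B_{j-1}z_{ji}$. For $j\ge2$, $u_{ji}$ is the pre-activation vector of neuron $i$. For $j=1$, it is its weight vector.

Define

$$g_1(u)=\sigma(X^\top u)\sigma(X^\top u)^\top,\qquad g_j(u)=\sigma(u)\sigma(u)^\top\ \ (2\le j\le J),\qquad g_L(u)=u .$$

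The vector $\hat s=(\hat K_1,\dots,\hat K_J,\hat f(X))$ of kernels and outputs satisfies

$$\frac1m\sum_ig_j(u_{ji})=\hat s_j,\qquad\frac1m\sum_iu_{ji}u_{ji}^\top=\hat K_{j-1}.\tag{4}$$

**Rainbow networks.** For probability measures $\mu=(\mu_j)_{j\le L}$ on $\mathbb R^{r_j}$, we similarly set

$$s_j(\mu)=\int g_j\,d\mu_j,\qquad G_j(\mu)=\int uu^\top d\mu_j,\qquad s_0=\mathrm{Id}_d .$$

**Definition 2.** Suppose that each $\mu_j$ has a positive density and finite fourth moments. Let $\pi_j$ be the law of $G_j(\mu)^{-1/2}u$ for $u\sim\mu_j$. The *orthogonal rainbow network* of width $m$ is sampled layer by layer:

1. Draw a matrix $Y_j$ with $m$ independent rows of law $\pi_j$.
2. Set $U_j=Y_j(Y_j^\top Y_j)^{-1/2}$.
3. Draw $W_j$ uniformly in $SO(m)$ subject to $W_jQ_{j-1}=U_j$.

We denote the law of these weights by $\mathsf R_\mu$.

This is the sampling procedure of Guth et al., with alignment on the training set, followed by an orthonormalization.

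The corresponding infinite-width rainbow network has feature maps $\phi_j$, with $\phi_0(x)=x$. If $Q$ is the polar factor of $\phi_{j-1}(X)$ (the identity when $j=1$), a neuron of layer $j$ computes

$$h(x)=\langle z,Q^\top\phi_{j-1}(x)\rangle+\langle w,(\mathrm{Id}-QQ^\top)\phi_{j-1}(x)\rangle,\tag{5}$$

where $z\sim\pi_j$ and $w$ is an independent Gaussian white noise. The kernel of $\phi_j$ is $k_j(x,x')=\mathbb E[\sigma(h(x))\sigma(h(x'))]$. At layer $L$, the output is $f(x)=\mathbb E[h(x)]$.

### 2.3 A convex problem over all layers

The constraints (2) define the convex set

$$\mathcal C=\{\mu:\ G_j(\mu)\preccurlyeq s_{j-1}(\mu)\ \text{ for all } j\le L\}.$$

Every network with $J$ hidden layers of arbitrary widths, spectral norms at most one and $|\hat\theta|\le1$ defines a point of $\mathcal C$. It suffices to take the empirical measures of its neurons and $\mu_L=\delta_{\hat f(X)}$.

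We consider the free energy

$$F(\mu)=\Psi(s(\mu))+\sum_{j=1}^L\int\mu_j\log\mu_j,\qquad \Psi(s)=\beta\,\ell(s_L)-\frac{\gamma-1}2\sum_{j=1}^J\log\det s_j .$$

The shift from $\gamma$ to $\gamma-1$ comes from the Jacobian mentioned in the introduction. The function $\Psi$ is convex exactly when $\gamma\ge1$.

**Theorem 1.** *Let $\gamma\ge1$. Then $F$ has a unique minimizer $\mu^\star$ on $\mathcal C$. It satisfies $G_j(\mu^\star)=s_{j-1}(\mu^\star)$, and its layers have the form*

$$\mu_j(du)\propto\exp\big(-u^\top\Lambda_ju-\langle\Gamma_j,g_j(u)\rangle\big)\,du,\qquad\Lambda_j\succ0.\tag{6}$$

*For $\beta\ge2$, its loss exceeds $\min_{\mu\in\mathcal C}\ell(s_L(\mu))$ by at most $C'\log\beta/\beta$, where $C'$ does not depend on $\beta$.*

The proof is given in Appendix A. A law of the form (6) has maximum entropy among all laws with the same $G_j$ and $s_j$. Each hidden layer is therefore the least structured one that maps its input kernel to its output kernel.

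Since the weights are orthogonal, every $\pi_j$ has identity second moments. What the hidden layers learn is carried by the non-Gaussian shape of $\pi_j$.

## 3. Dependence on the initialization

### 3.1 A single rainbow network

Our main result shows that training finds $\mu^\star$ from any admissible initialization.

**Theorem 2.** *Let $\gamma\ge1$, and let $k_j^\star$ and $f^\star$ be the kernels and output of the infinite-width rainbow network defined by $\mu^\star$. For every $b$-admissible initial law and every $t\ge0$,*

$$\mathcal W(\rho_t,\mathsf R_{\mu^\star})^2\le C\Big(e^{-ct}+\frac1m\Big).$$

*Moreover, for all $j\le J$ and all inputs with $|x|,|x'|\le b$, inside or outside the training set,*

$$\mathbb E\,|\hat k_j(x,x')-k_j^\star(x,x')|^2+\mathbb E\,|\hat f(x)-f^\star(x)|^2\le C\Big(e^{-ct}+\frac1m\Big).$$

The Frobenius norm in the first bound is not normalized: each weight matrix has $|W_j|^2=m$. A trained network can thus be coupled with a sampled rainbow network so that their full weight matrices agree up to a vanishing error. The second bound is (1), with the Monte Carlo error $1/m$.

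The proof is given in Appendix B. On the surface defined by (4), the Gibbs measure of (3) is, up to the linearization of $\Psi$, the restriction of a product measure over neurons. This holds for any value of the Lagrange multipliers of (2), because their contributions cancel between consecutive layers. We cut the law of the weights into small pieces. On each piece, we choose the multipliers so as to cancel the gradient normal to the surface. A log-Sobolev inequality for the product measure then bounds the duality gap of the convex problem by the dissipation of (3).

### 3.2 The threshold is sharp

The condition $\gamma\geq1$ could be an artifact of a proof by convexity. The next theorem shows that it is not.

**Theorem 3.** *Let $0\le\gamma<1$. There are $\beta,b$ and a problem satisfying the standing assumptions, with $J=2$ and $n=d=1$, for which the following holds. There are numbers $k_-<k_+$ and, for every large $m$, two $b$-admissible initial laws such that for all $t\le e^{cm}$,*

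$$\mathbb P_-\big(\hat K_1(t)\le k_-\big)\ge1-e^{-cm},\qquad\mathbb P_+\big(\hat K_1(t)\ge k_+\big)\ge1-e^{-cm}.$$

The proof is given in Appendix C. In this example, the second layer gains from specializing a few neurons only if the first layer is active enough. The first layer gains from being more active only if the second layer has specialized. Neither moves first.

The theorem is a worst-case statement. Particular problems may have a unique limit for $\gamma<1$.

### 3.3 Kernels determine the weights

We now turn to the conjecture that convergent activations force a common distribution of aligned weights. It cannot hold for arbitrary networks.

**Proposition 1.** *For $\sigma=\tanh$ and $d=1$, there are two infinite-width rainbow networks with two hidden layers that have the same first layer, identity weight covariances, and the same kernels and output on all inputs. The second-layer weights are Gaussian in one and not in the other.*

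The proof is given in Appendix D. Sample a finite network from one model or the other according to a coin toss. Its kernels converge to deterministic limits, but no rotation makes the two weight distributions agree.

Noisy training excludes this behavior, even when it has several possible limits. Let

$$V(t)=\mathbb E\,|\hat s-\mathbb E\hat s|^2$$

be the variance across runs of the kernels and outputs on the training set at time $t$.

**Theorem 4.** *Let $\gamma>0$, or let $\gamma=0$ and $\sigma$ be real analytic. For every $b$-admissible initial law, there is a function $\iota\ge0$ with $\int_0^\infty\iota(t)\,dt\le C$ such that the following holds. For each $t>0$, there is a deterministic $\mu$ of the form (6) with*

$$\mathcal W(\rho_t,\mathsf R_\mu)^2+\sum_{j=1}^L\mathbb E\Big[|\hat K_{j-1}-G_j(\mu)|^2+|\hat s_j-s_j(\mu)|^2\Big]\le C\Big(V(t)+\iota(t)+\frac1m\Big).$$

The proof is given in Appendix B. We have $\iota(t)\le\varepsilon$ outside a set of times of length $C/\varepsilon$, whatever the width. At all other times, if the kernels and outputs concentrate, the weights are close to the maximum-entropy rainbow network with these kernels and outputs. To compare two different initial laws, one applies the theorem to their mixture. The case $\gamma=0$ covers $\tanh$ networks trained on the loss alone.

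## 4. Conclusion

For Langevin-trained orthogonal networks, the rainbow structure can be derived from the dynamics. Noise makes the weight distributions functions of the kernels. A log-determinant term of the order of the temperature then makes the kernels independent of the initialization, and $\gamma=1$ is the smallest coefficient that does so for every problem.

Our results have several limitations. The training set is fixed, and the constants may grow very fast with $n$, $J$ and $\beta$. Time is continuous, the non-linearity is bounded and smooth, and deterministic initializations are not covered. Orthogonality also rules out the low-rank weight covariances observed by Guth et al. Whether a similar threshold governs ReLU networks trained with minibatch noise remains open.

## Appendix A. Proof of Theorem 1

**Multipliers.** Let $s^\circ$ be a point where $\Psi$ is differentiable, and let $\alpha=\nabla\Psi(s^\circ)$. Let $\Lambda_1,\dots,\Lambda_L$ be symmetric matrices, and $\Lambda_{L+1}=0$. We call $(s^\circ,\Lambda)$ *multipliers*, and set

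$$v_j(u)=\langle\alpha_j-\Lambda_{j+1},g_j(u)\rangle,\qquad q_j(u)=u^\top\Lambda_ju+v_j(u).$$

Each $v_j$ has bounded first and second derivatives. It is bounded for $j\le J$ and linear for $j=L$. For every $\mu$,

$$\sum_j\int q_j\,d\mu_j=\operatorname{tr}\Lambda_1+\langle\alpha,s(\mu)\rangle+\sum_j\langle\Lambda_j,G_j(\mu)-s_{j-1}(\mu)\rangle.\tag{7}$$

If all $\Lambda_j\succ0$, the *Gibbs model* of the multipliers is $\mu_j=e^{-q_j}/\mathcal Z_j$. It has the form (6). Its dual value is

$$D=\Psi(s^\circ)-\langle\alpha,s^\circ\rangle-\operatorname{tr}\Lambda_1-\sum_j\log\mathcal Z_j .$$

Let $\gamma\ge1$. Convexity of $\Psi$, identity (7) and the inequality $\int(q_j+\log\mu_j)\,d\mu_j\ge-\log\mathcal Z_j$ give

$$D\le F^\star:=\inf_{\mathcal C}F.\tag{8}$$

**Existence and uniqueness.** Second moments are bounded on $\mathcal C$, because $\sigma$ is bounded. Hence $\mathcal C$ is weakly compact, $s(\mu)$ is continuous on it, and $F$ is lower semicontinuous and bounded below.

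Define recursively $\bar\mu_j=\mathcal N(0,s_{j-1}(\bar\mu)/2)$. These covariances are positive definite by the linear independence assumption. Thus $\bar\mu$ is strictly feasible and $F(\bar\mu)<\infty$. A minimizer $\mu^\star$ exists, and it is unique by strict convexity of $\int\mu\log\mu$.

**Form of the minimizer.** Strict feasibility gives Lagrange multipliers $\Lambda_j\succcurlyeq0$ with complementary slackness. The minimizer $\mu^\star$ then minimizes $F+\sum_j\langle\Lambda_j,G_j-s_{j-1}\rangle$ over all laws with finite second moments.

The function $\Psi$ is differentiable at $s^\circ=s(\mu^\star)$. Comparing $\mu^\star$ with $(1-\tau)\mu^\star+\tau\mu$ as $\tau\to0$ shows that $\Psi$ may be replaced by its linearization. By (7), $\mu_j^\star$ therefore minimizes $\int(q_j+\log\mu_j)\,d\mu_j$.

If $\Lambda_j$ were singular, centered Gaussians spreading along its kernel would send this quantity to $-\infty$. Hence $\Lambda_j\succ0$, the constraints are equalities, and $\mu^\star$ is the Gibbs model of $(s^\circ,\Lambda)$. Its dual value is $D=F^\star$.

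**Loss.** Let $\mu^0$ minimize the loss on $\mathcal C$. The mixture $(1-1/\beta)\mu^0+\bar\mu/\beta$ has constraint slacks and kernels at least $c\,\mathrm{Id}/\beta$. Convolve each layer with $\mathcal N(0,c'\mathrm{Id}/\beta)$. This changes all $G_j$ and $s_j$ by $O(c'/\beta)$, so half of these lower bounds remains if $c'$ is small.

The resulting point gives $F^\star\le\beta\ell(s_L(\mu^0))+C\log\beta$. Bounded second moments give $F^\star\ge\beta\ell(s_L(\mu^\star))-C$. The constants in this step do not depend on $\beta$, which proves the claim. ∎

## Appendix B. Proof of Theorems 2 and 4

A probability measure $\nu$ satisfies a log-Sobolev inequality with constant $A$ if $\mathrm{KL}(\rho\,|\,\nu)\le A\,\mathbb E_\rho|\nabla\log(d\rho/d\nu)|^2$ for all $\rho$. We use the following standard facts (Bakry et al., 2014; Anderson et al., 2010).

- The Haar measure of $SO(k)$ satisfies it with $A=2/(k-2)$. A Gaussian with covariance at most $a\,\mathrm{Id}$ satisfies it with $A=a/2$ (Bakry–Émery).
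- Products preserve $A$. Multiplying the density by $e^{v}$ and normalizing multiplies $A$ by at most $e^{2\|v\|_\infty}$ (Holley–Stroock).
- It implies $\mathcal W(\rho,\nu)^2\le4A\,\mathrm{KL}(\rho\,|\,\nu)$ (Otto–Villani).

In particular, consider Gibbs models whose multipliers lie in a compact set on which $\Lambda_j\succ0$. Their product measures $\mu^{\otimes m}=\bigotimes_j\mu_j^{\otimes m}$ satisfy both inequalities with a constant $C$.

### B.1 Proof outline

Let $P=e^{-m\mathcal E}\,\mathrm{Haar}$, which is reversible for (3). For a law $\rho$ with density $\omega=d\rho/dP$, define the free energy and dissipation

$$\mathcal F(\rho)=\frac1m\mathbb E_\rho\log\omega,\qquad\mathcal I(\rho)=\frac1{m^2}\mathbb E_\rho|\nabla\log\omega|^2 .$$

Let $\mathcal D$ be the set where all $\hat K_j\succ0$, and $\mathcal D_\kappa$ the set where all $\hat K_j\succcurlyeq\kappa\,\mathrm{Id}$.

**Lemma 1.** *The diffusion exists for all times, and $\rho_t(\mathcal D)=1$. There are constants $C_0,\kappa>0$ such that*

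$$\omega_t\le e^{C_0m},\qquad\rho_t(\mathcal D_{2\kappa})\ge1-e^{-m},\qquad|\mathcal F(\rho_t)|\le C,\qquad\frac d{dt}\mathcal F(\rho_t)=-\mathcal I(\rho_t).$$

We fix this $\kappa$. The aligned weights $U=(U_j)_j$ recursively determine all $B_j$ and $Q_j$, and hence $\hat s$ and $\mathcal E$. Under the Haar measure, the $U_j$ are independent and uniform. Given $U$, the weights are uniform on the *fiber* $\{W:W_jQ_{j-1}=U_j\ \forall j\}$, which is isometric to $\prod_jSO(m-r_j)$.

Let $\bar\omega(U)$ be the average of $\omega$ on this fiber, and let $\mathcal S(\rho)=m^{-1}\mathbb E_\rho\log(\omega/\bar\omega)\geq0$.

**Lemma 2.** *We have $\mathcal S(\rho)\le C\mathcal I(\rho)$. If $\rho$ is supported in $\mathcal D_\kappa$, then $m^{-2}\mathbb E_\rho|\nabla_U\log\bar\omega|^2\le C\mathcal I(\rho)$.*

The neurons satisfy (4) exactly, so their joint law is singular. To compare it with a product measure, we thicken it. Let $T_j$ be independent of each other and of $W$, with the law of $(N^\top N/m)^{1/2}$ for a standard Gaussian $m\times r_j$ matrix $N$. Let $\rho^\sharp$ be the joint law of the vectors

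$$\tilde u_{ji}=B_{j-1}T_jz_{ji},$$

and set

$$\delta(\rho,\mu)=\frac1m\mathrm{KL}(\rho^\sharp\,|\,\mu^{\otimes m})+\mathcal S(\rho).$$

The next lemma identifies $\delta$ with a duality gap. Put $c_0=\frac12\sum_jr_j\log(2\pi e)$ and $\Psi_\circ(s)=\Psi(s)-\Psi(s^\circ)-\langle\alpha,s-s^\circ\rangle$.

**Lemma 3.** *Let $\rho$ be a law on $\mathcal D$ with bounded $\omega$, and let $\mu$ be the Gibbs model of $(s^\circ,\Lambda)$. Then*

$$\mathcal F(\rho)-c_0=D+\delta(\rho,\mu)+\mathbb E_\rho\Psi_\circ(\hat s)+O(1/m),$$

*uniformly in $\rho$ and over bounded $(\alpha,\Lambda)$.*

The central step is that a law with small dissipation is a mixture of approximate product measures. This step does not use convexity.

**Lemma 4.** *Let $t>0$ and $\varepsilon=\mathcal I(\rho_t)+1/m$. There is a finite decomposition $\rho_t=w_0\rho^0+\sum_{a\ge1}w_a\rho^a$ into probability laws, with $w_0\le C\varepsilon$. Each $\rho^a$ with $a\ge1$ is supported in $\mathcal D_\kappa\cap\{|\hat s-s^a|\le C/\sqrt m\}$, for multipliers $(s^a,\Lambda^a)$ such that $s^a\in\hat s(\mathcal D_\kappa)$ and $c\,\mathrm{Id}\preccurlyeq\Lambda_j^a\preccurlyeq C\,\mathrm{Id}$. Their Gibbs models $\mu^a$ satisfy*

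$$\sum_{a\ge1}w_a\,\delta(\rho^a,\mu^a)\le C\varepsilon .$$

It remains to pass from entropy to distances. Let $\mathcal T(\rho,\mu)$ be $1/m$ times the squared Wasserstein distance between the law of $(u_{ji})_{j,i}$ under $\rho$ and $\mu^{\otimes m}$. It is convex in $\rho$.

**Lemma 5.** *Let $\mu,\mu'$ be Gibbs models with multipliers in a fixed compact set on which $\Lambda_j\succ0$. Then $\mathcal T(\rho,\mu)\le C$, and:*

*(a) $\mathcal T(\rho,\mu)\le C\delta(\rho,\mu)+C/m$;*

*(b) $\mathbb E_\rho\big[|\hat K_{j-1}-G_j(\mu)|^2+|\hat s_j-s_j(\mu)|^2\big]\le C\mathcal T(\rho,\mu)+C/m$;*

*(c) $\mathcal W(\rho,\mathsf R_\mu)^2\le C\big(\mathcal T(\rho,\mu)+\mathcal S(\rho)+\rho(\mathcal D_\kappa^c)+1/m\big)$;*

*(d) $\mathcal W(\mu_j,\mu_j')\le C|G_j(\mu)-G_j(\mu')|+C|s_j(\mu)-s_j(\mu')|$.*

**Lemma 6.** *Fix $\mu$ as in Definition 2. Under $\mathsf R_\mu$, the quantities $\hat k_j(x,x')$ and $\hat f(x)$ differ from their infinite-width values by $O(1/m)$ in mean square, uniformly over $|x|,|x'|\le b$.*

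**Proof of Theorem 2.** Let $e(t)=\mathcal F(\rho_t)-c_0-F^\star$, and decompose $\rho_t$ with Lemma 4. The density of $\rho^0$ is at most $e^{C_0m}/w_0$, so $w_0\mathcal F(\rho^0)\le C_0w_0+1/m$.

For $a\ge1$, take $s^\circ=s^a$. Then $\Psi_\circ(\hat s)\le C/m$ on the support of $\rho^a$. Lemma 3 and (8) give

$$\mathcal F(\rho^a)-c_0-F^\star\le\delta(\rho^a,\mu^a)+C/m .$$

Since $\mathcal F$ is convex, summing over the pieces yields

$$e(t)\le C\mathcal I(\rho_t)+C/m=-Ce'(t)+C/m .$$

Gronwall's lemma gives $e(t)\le C(e^{-ct}+1/m)$.

Now apply Lemma 3 to $\rho_t$ and $\mu^\star$. Here $D=F^\star$ and $\Psi_\circ\ge0$, so $\delta(\rho_t,\mu^\star)\le e(t)+C/m$. Lemma 5(a,c) and Lemma 1 prove the first bound.

Finally, $\hat k_j(x,x')$ and $\hat f(x)$ are $C$-Lipschitz functions of $W$, because $\sigma$ is bounded and Lipschitz and the weights are orthogonal. The second bound thus follows from the first and Lemma 6. ∎

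**Proof of Theorem 4.** Take $\iota(t)=\mathcal I(\rho_t)$, whose integral is bounded by Lemma 1. Decompose $\rho_t$ with Lemma 4. We first find $\mu$ such that

$$\mathcal T(\rho_t,\mu)\le C(\varepsilon+V(t)).\tag{9}$$

If $w_0>1/2$, then $\varepsilon\geq c$ and any fixed Gibbs model works. Otherwise, let $\delta_a=\delta(\rho^a,\mu^a)+1/m$. By Lemma 5(a,b), the moments $(G_j(\mu^a),s_j(\mu^a))$ are within $C\sqrt{\delta_a}$ of $(s^a_{j-1},s^a_j)$. Lemma 5(d) and the triangle inequality give

$$\mathcal T(\rho^a,\mu^{a'})\le C\big(\delta_a+\delta_{a'}+|s^a-s^{a'}|^2\big).$$

We also have $\sum_{a,a'\ge1}w_aw_{a'}|s^a-s^{a'}|^2\le C(V(t)+1/m)$. Average over $a'$ with weights $w_{a'}/(1-w_0)$, and use the convexity and boundedness of $\mathcal T$. This shows that (9) holds for some $\mu=\mu^{a'}$. Lemma 5(b,c), together with Lemmas 1 and 2, concludes the proof. ∎

### B.2 Proof of Lemma 1

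Let $\gamma>0$. Outside $\mathcal D_\kappa$, we have $e^{-m\mathcal E}\le(C\kappa^{\gamma/2})^m$. The kernels are Lipschitz in $W$. Cutoff functions equal to $1$ on $\mathcal D_{2\kappa}$ and $0$ outside $\mathcal D_\kappa$ therefore have Dirichlet energy tending to zero with $\kappa$, as soon as $\gamma m>4$. The weighted manifold $(\mathcal D,P)$ is thus parabolic, and its diffusion does not explode (Grigor'yan, 1999). For $\gamma=0$, the drift is smooth on a compact manifold, and $\mathcal D^c$ is a null set by analyticity.

Admissibility gives $\omega_0\le e^{C_0m}$, and a reversible Markov semigroup preserves this bound. Since $\mathcal E\ge-C$, we have $-C\le\mathcal F(\rho_t)\le C_0$. The formula for the derivative is the usual entropy dissipation identity.

It remains to make $P(\mathcal D_{2\kappa}^c)$ smaller than $e^{-(C_0+1)m}$. For $\gamma>0$, this follows from the bound on $e^{-m\mathcal E}$ above.

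Let $\gamma=0$. By induction on $j$, it suffices to prove the following under the Haar measure. Given $M,\kappa'>0$, there is $\kappa>0$ such that $\lambda_{\min}(\hat K_j)\le\kappa$ has conditional probability at most $e^{-Mm}$ whenever $\hat K_{j-1}\succcurlyeq\kappa'\mathrm{Id}$.

Write $B=B_{j-1}$, or $B=X^\top$ if $j=1$. The vectors $y_i=T_jz_{ji}$ are independent standard Gaussians. The event $|T_j-\mathrm{Id}|\le\sqrt\kappa$ is independent of $W$ and has probability at least $1/2$ for large $m$. If it occurs and $\lambda_{\min}(\hat K_j)\le\kappa$, then some $e$ in a fixed $\sqrt\kappa$-net of the unit sphere satisfies $|\langle e,\sigma(By_i)\rangle|\le C\sqrt\kappa$ for at least half of the indices.

The function $y\mapsto\langle e,\sigma(By)\rangle$ is analytic and non-zero, so its zero set is null. By compactness in $(e,B)$, each of these inequalities has probability at most $p(\kappa)$, where $p(\kappa)\to0$ as $\kappa\to0$. A union bound gives $C(\kappa)2^mp(\kappa)^{m/2}$, which is small enough. ∎

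### B.3 Proof of Lemma 2

The energy is constant on each fiber. The first claim is therefore the log-Sobolev inequality on $\prod_jSO(m-r_j)$, whose constant is $O(1/m)$, averaged over $U$.

For the second claim, we first show that

$$\sum_j\big(|B_j-B_j'|+|Q_j-Q_j'|\big)\le C|U-U'|\tag{10}$$

whenever $U$ comes from $\mathcal D_\kappa$ and $U'$ is arbitrary. Write $\Phi_j=\hat\phi_j(X)$. Since $\sigma$ is Lipschitz, $|\Phi_j-\Phi_j'|\le C(|U_j-U_j'|+|B_{j-1}-B'_{j-1}|)$. The matrix square root is Lipschitz when one of its two arguments is at least $\kappa\,\mathrm{Id}$. Finally,

$$Q_j-Q_j'=(\Phi_j-\Phi_j')B_j^{-1}+Q_j'(B_j'-B_j)B_j^{-1}.$$

Induction on $j$ gives (10).

Consider a smooth curve $U(\tau)$. The skew-symmetric matrix

$$\Omega_j=\dot U_jU_j^\top-U_j\dot U_j^\top-U_j(U_j^\top\dot U_j)U_j^\top$$

satisfies $\Omega_jU_j=\dot U_j$ and $|\Omega_j|\le3|\dot U_j|$. Integrating it gives rotations $O_j(\tau)$ that map $U_j(0)$ to $U_j(\tau)$. The same construction gives rotations $O_j'(\tau)$ that map $Q_{j-1}(0)$ to $Q_{j-1}(\tau)$.

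The map $W_j\mapsto O_jW_jO_j'^\top$ is an isometry from the fiber of $U(0)$ onto that of $U(\tau)$. By (10), it moves points at speed at most $C|\dot U|$. Hence $|\nabla\bar\omega|$ is at most $C$ times the fiber average of $|\nabla\omega|$. By the Cauchy–Schwarz inequality, $|\nabla\bar\omega|^2/\bar\omega$ is at most $C$ times the fiber average of $|\nabla\omega|^2/\omega$. Integration against $P$ concludes the proof. ∎

### B.4 Proof of Lemma 3

If $U_j$ is uniform, then $\sqrt m\,U_jT_j$ is a standard Gaussian matrix. The rows $\tilde u_{ji}$ are obtained by multiplying it by $B_{j-1}$, which depends only on earlier layers. This change of variables is injective and block triangular, with Jacobian $\prod_j(\det B_{j-1})^m$. Since $\mathcal E+\sum_j\log\det B_{j-1}=\Psi(\hat s)$, the Lebesgue density of $\rho^\sharp$ satisfies

$$\frac1m\log\rho^\sharp=\frac1m\log\bar\omega-\Psi(\hat s)-\frac12\sum_j\operatorname{tr}(T_j^2-\mathrm{Id})-c_0 .$$

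Let $\mathcal Q=\sum_{j,i}q_j(\tilde u_{ji})$. When all $T_j=\mathrm{Id}$, equations (4) and (7) give $\mathcal Q/m=\operatorname{tr}\Lambda_1+\langle\alpha,\hat s\rangle$. Therefore, for arbitrary symmetric $\Lambda_j$,

$$\frac1m(\log\rho^\sharp+\mathcal Q)=\frac1m\log\bar\omega-\Psi_\circ(\hat s)+R+\big[\operatorname{tr}\Lambda_1+\langle\alpha,s^\circ\rangle-\Psi(s^\circ)-c_0\big].\tag{11}$$

Writing $B$ for $B_{j-1}$ in the $j$-th term, the remainder is

$$R=\sum_j\Big[\big\langle B\Lambda_jB-\tfrac12\mathrm{Id},\,T_j^2-\mathrm{Id}\big\rangle+\frac1m\sum_i\big(v_j(BT_jz_{ji})-v_j(Bz_{ji})\big)\Big].$$

Standard Wishart estimates give, for each fixed $p$ and large $m$,

$$\mathbb ET_j^2=\mathrm{Id},\qquad\mathbb E|T_j-\mathrm{Id}|^p\le Cm^{-p/2},\qquad\mathbb E|T_j^{-1}|^p\le C.\tag{12}$$

In particular, $\mathbb E(T_j-\mathrm{Id})=-\frac12\mathbb E(T_j-\mathrm{Id})^2=O(1/m)$. Expand $v_j$ to second order and use $m^{-1}\sum_i|z_{ji}|^2=r_j$. This gives $\mathbb E[R\,|\,U]=O(1/m)$, using only an upper bound on $B$. Taking expectations in (11) and adding $\sum_j\log\mathcal Z_j+\mathcal S(\rho)$ proves the lemma. ∎

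### B.5 Proof of Lemma 4

**Choice of the multipliers.** At $T=\mathrm{Id}$, the gradient of $R$ with respect to the symmetric matrix $T_j$ is

$$2B\Lambda_jB-\mathrm{Id}+\operatorname{sym}\Big(\frac1m\sum_iB\,\nabla v_j(Bz_{ji})\,z_{ji}^\top\Big).\tag{13}$$

The function $v_j$ involves $\Lambda_{j+1}$ but not $\Lambda_j$. For $W\in\mathcal D$, take $s^\circ=\hat s(W)$, and define $\Lambda_L(W),\dots,\Lambda_1(W)$ in this order so that (13) vanishes. Let $\xi(W)=(\hat s(W),\Lambda(W))$. Its dimension does not depend on $m$.

On $\mathcal D_\kappa$, both $\xi$ and its differential are bounded by $C$. Indeed, $U$ and $B_j^{\pm1}$ have bounded differentials in $W$. When $U_j$ and $B$ vary, the derivative of the average in (13) is at most

$$\frac Cm\sum_i\Big((1+|z_{ji}|)|\dot z_{ji}|+(1+|z_{ji}|^2)|\dot B|\Big)\le C(|\dot U_j|+|\dot B|).$$

The claim follows by backward induction on $j$.

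**Localization.** Take a Lipschitz partition of unity $\chi_0^2+\sum_{a\ge1}\chi_a^2=1$ as follows. The function $\chi_0$ depends on the smallest eigenvalue of the kernels and vanishes on $\mathcal D_{2\kappa}$. The other functions are supported in $\mathcal D_\kappa$, and localize $\xi$ on a grid of mesh $m^{-1/2}$ with bounded overlap. Then $\sum_{a\geq0}|\nabla\chi_a|^2\le Cm$.

Put $w_a\rho^a=\chi_a^2\rho_t$. The IMS localization formula (Simon, 1983) reads

$$\sum_a|\nabla(\chi_a\sqrt\omega)|^2=|\nabla\sqrt\omega|^2+\omega\sum_a|\nabla\chi_a|^2 .$$

With $\varepsilon_a=\mathcal I(\rho^a)+1/m$, it gives

$$\sum_{a\ge1}w_a\varepsilon_a\le C\varepsilon.\tag{14}$$

For each $a\ge1$, let $(s^a,\Lambda^a)$ be the value of $\xi$ at a point of the support of $\rho^a$.

**Fisher information of a piece.** Fix $a\geq1$, and use (11) with $\rho^a$ and these multipliers. On the support of $\rho^a$, we have $|\nabla_U\Psi_\circ(\hat s)|\le C/\sqrt m$.

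Expression (13) is also $O(1/\sqrt m)$ there. Indeed, it is affine in $(\alpha,\Lambda)$ with bounded coefficients, and it vanishes at the multipliers $\xi(W)$, which are within $C/\sqrt m$ of $(s^a,\Lambda^a)$.

The derivatives of $v_j(BTz)-v_j(Bz)$ in $z$ and in $B$ are bounded by $C|T-\mathrm{Id}|(1+|z|)$ and $C|T-\mathrm{Id}|(1+|z|^2)$ respectively. Its derivative in $T$ differs from its value at $T=\mathrm{Id}$ by at most $C|T-\mathrm{Id}||z|^2$. With (10), this yields

$$|\nabla_{U,T}R|\le C\big(m^{-1/2}+|T-\mathrm{Id}|+|T-\mathrm{Id}|^2\big).$$

Let $H_j=U_jT_jB_{j-1}$, whose rows are $\tilde u_{ji}/\sqrt m$. We recover $(U_j,T_j)$ recursively as the polar factors of $H_jB_{j-1}^{-1}$. By (10), the differential of $H\mapsto(U,T)$ is bounded by a polynomial in the $|T_j|$ and $|T_j^{-1}|$ that does not depend on $m$.

Differentiate (11), and use the independence of $T$ and $U$, the bounds (12) and Lemma 2. We obtain

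$$\mathcal J:=\frac1m\mathbb E\big|\nabla_{\tilde u}(\log\rho^\sharp+\mathcal Q)\big|^2=\frac1{m^2}\mathbb E\big|\nabla_H(\log\rho^\sharp+\mathcal Q)\big|^2\le C\varepsilon_a.\tag{15}$$

The function $\sqrt{\rho^\sharp}$, extended by zero, is locally Lipschitz wherever all $H_j$ have full rank. The complement has codimension at least two. By (15), $\sqrt{\rho^\sharp}$ is thus in the Sobolev space $H^1$, which justifies the two steps below.

**Positivity of the multipliers.** Let $e$ be a unit eigenvector of $\Lambda^a_j$, with eigenvalue $\lambda$. Set $v=v_j$ if $j\le J$, and $v=0$ if $j=L$. Then $v$ is bounded, and $\partial_e(q_j-v)$ equals $2\lambda\langle e,u\rangle$ plus a constant.

Write $\bar{\mathbb E}$ for the expectation at $u=\tilde u_{ji}$, averaged over $i$. Let $\psi(u)=\exp(v(u))(\langle e,u\rangle-\tau)$, with $\tau$ chosen so that $\bar{\mathbb E}\psi=0$. Since $\bar{\mathbb E}|u|^2\le C$, both $\tau$ and $\bar{\mathbb E}\psi^2$ are bounded. Integration by parts and the Cauchy–Schwarz inequality give

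$$C\sqrt{\mathcal J}\ \ge\ \bar{\mathbb E}[\partial_e\psi-\psi\,\partial_eq_j]=\bar{\mathbb E}\Big[\exp(v)\big(1-2\lambda(\langle e,u\rangle-\tau)^2\big)\Big]\ \ge\ c-C\max(\lambda,0).$$

Hence there is $c_1>0$ such that $\varepsilon_a\le c_1$ implies $\Lambda^a_j\succcurlyeq c\,\mathrm{Id}$ for all $j$.

**Conclusion.** If $\varepsilon_a\le c_1$, the log-Sobolev inequality for $(\mu^a)^{\otimes m}$, the bound (15) and Lemma 2 give $\delta(\rho^a,\mu^a)\le C\varepsilon_a$. Merge all other pieces into $\rho^0$. By (14) and Lemma 1, their total weight is at most $C\varepsilon/c_1+e^{-m}$. ∎

### B.6 Proof of Lemma 5

By compactness, the $\mu_j$ have bounded fourth moments and $G_j(\mu)\succcurlyeq c\,\mathrm{Id}$. Together with (4), this gives $\mathcal T\le C$.

**(a)** Apply the Otto–Villani inequality to $\rho^\sharp$, and note that $m^{-1}\sum_i\mathbb E|\tilde u_{ji}-u_{ji}|^2\le C/m$ by (12).

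**(b)** Take an optimal coupling, and let $H_j^*$ be the matrix of independent samples of $\mu_j$, divided by $\sqrt m$. Then $\sum_j\mathbb E|U_jB_{j-1}-H_j^*|^2=\mathcal T$. Since $g_j$ is Lipschitz, the bound on $\hat s_j$ follows from the variance of an empirical mean. Since $\hat K_{j-1}$ and $G_j$ are bounded,

$$|\hat K_{j-1}-G_j|\le C|U_jB_{j-1}-H_j^*|+|H_j^{*\top}H_j^*-G_j| .$$

The last term has mean square $O(1/m)$.

**(c)** The matrix $Y_j=\sqrt m\,H_j^*G_j^{-1/2}$ has independent rows of law $\pi_j$. Its polar factor $U_j'$ is the closest matrix to $Y_j/\sqrt m$ with orthonormal columns. Therefore

$$|U_j-U_j'|\le2|U_j-Y_j/\sqrt m|\le C|B_{j-1}-G_j^{1/2}|+C|U_jB_{j-1}-H_j^*| .$$

By (b) and (10), the mean squares of $|U_j-U_j'|$ and $|Q_j-Q_j'|$ are at most $C(\mathcal T+\rho(\mathcal D_\kappa^c)+1/m)$.

The Otto–Villani inequality on each fiber couples $W$ with a uniform point $W''$ of its fiber, with $\mathbb E|W-W''|^2\le C\mathcal S(\rho)$.

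Two orthonormal $r$-frames lie in a common subspace of dimension $2r+1$. The frames of this subspace form a compact connected manifold, so the two are joined by a path of length at most $C$ times their distance. As in Section B.3, we obtain rotations with

$$O_jU_j=U_j',\qquad O_j'Q_{j-1}=Q_{j-1}',\qquad|O_j-\mathrm{Id}|+|O_j'-\mathrm{Id}|\le C\big(|U_j-U'_j|+|Q_{j-1}-Q'_{j-1}|\big).$$

We may take $W''$ independent of $U'$ given $U$. The weights $O_jW_j''O_j'^\top$ are then uniform on the fiber of $U'$, so they have law $\mathsf R_\mu$. This proves (c).

**(d)** The laws (6) form an exponential family with statistics $(uu^\top,g_j(u))$. The Hessian of its log-partition function is the covariance of these statistics. Its kernel consists of the constant linear combinations, and does not depend on the parameter. On a compact convex set of parameters, the Hessian is thus uniformly positive on the orthogonal complement of this kernel.

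Let $\vartheta$ be the projection of the parameter difference on this complement, and let $M$ be the difference of the moments. Then

$$c|\vartheta|^2\le\mathrm{KL}(\mu_j\,|\,\mu_j')+\mathrm{KL}(\mu_j'\,|\,\mu_j)=|\langle\vartheta,M\rangle| .$$

Both divergences are therefore at most $C|M|^2$, and the Otto–Villani inequality concludes the proof. ∎

### B.7 Proof of Lemma 6

Add $x,x'$ to the list of training inputs. Suppose that the Gram matrix of $\hat\phi_{j-1}$ on this list has mean-square error $O(1/m)$. The error is zero for $j=1$.

Let $\hat A$ contain the coordinates $Q_{j-1}^\top\hat\phi_{j-1}$ of these points, and let $\hat\Sigma$ be the Gram matrix of their components orthogonal to $Q_{j-1}$. Both are bounded. They are Lipschitz functions of the Gram matrix near its limit, because the limiting training kernel is positive definite. They thus have mean-square error $O(1/m)$ as well.

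Write the orthogonal components as $Q'\hat\Sigma^{1/2}$, for a frame $Q'$ orthogonal to $Q_{j-1}$. Then $W_jQ'$ is a uniform frame orthogonal to $U_j$. It can be generated from an independent Gaussian matrix $N$, by projecting away from $U_j$ and taking the polar factor.

For any matrix $Y$ with polar factor $U$, we have $|\sqrt m\,U-Y|^2\le m|Y^\top Y/m-\mathrm{Id}|^2$. Hence

$$\mathbb E|\sqrt m\,U_j-Y_j|^2+\mathbb E|\sqrt m\,W_jQ'-N|^2\le C .$$

Up to an average squared error $O(1/m)$ per neuron, the pre-activations are thus the conditionally independent rows of $Y_j\hat A+N\hat\Sigma^{1/2}$.

The resulting kernel has conditional variance $O(1/m)$. Its conditional mean is Lipschitz in $\hat A$. It is also Lipschitz in $\hat\Sigma$, by Gaussian interpolation and the bounds on $\sigma,\sigma',\sigma''$. At the limiting values of $(\hat A,\hat\Sigma)$, it is the kernel defined by (5). This completes the induction. The same argument applies to the mean pre-activation of layer $L$. ∎

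## Appendix C. Proof of Theorem 3

**The problem.** Choose $A\in(\gamma,1)$, and then $\eta\in(0,1/4)$ such that

$$\gamma/A<1-3\eta,\qquad A':=\frac{1-\eta}{(1+2\eta)^2}>A .$$

Let $\sigma$ be smooth and supported in $[-3,3]$, with $\sigma^2\le2$ everywhere, $\sigma^2=1$ on $[-1,1]$, and $\sigma^2=2$ on $[1+\eta,2]$. Take $\ell(f)=-f$ and the single input $x=e^{A\beta}$. We will fix $\beta$ large. Below, $o(1)$ refers to $\beta\to\infty$.

**Large deviations.** Under the Haar measure, the vectors $(z_{ji})_i$, for $j=1,2,3$, are independent and uniform on the sphere of radius $\sqrt m$. Their empirical measures $\nu_j$ satisfy a large deviation principle on the weakly compact set $\{\int z^2d\nu\le1\}$. Its speed is $m$ and its rate is

$$I(\nu)=\tfrac12\log(2\pi e)+\int\nu\log\nu\ \ge\ \mathrm{KL}(\nu\,|\,\mathcal N(0,1))$$

(Ben Arous et al., 2001). The quantities

$$K_1=\int\sigma(xz)^2d\nu_1,\qquad K_2=\int\sigma(\sqrt{K_1}z)^2d\nu_2,\qquad f=\sqrt{K_2}\int z\,d\nu_3$$

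are continuous on this set. By Varadhan's lemma, $m^{-1}\log P$ is asymptotically bounded above on closed sets, and below on open sets, by the supremum of

$$\beta f+\frac\gamma2\log(K_1K_2)-\sum_jI(\nu_j).$$

We estimate this supremum at $K_1=y/\beta$, locally uniformly in $y>0$. For upper bounds, we use the entropy inequality

$$\tau\,\nu(E)-I(\nu)\le\log\big(1+e^\tau\,\mathcal N(0,1)(E)\big),\qquad\tau\ge0.\tag{16}$$

**Output layer.** Optimizing over $\nu_3$ gives $\psi(\beta\sqrt{K_2})$, where $\psi(a)=\max_r\{ar+\frac12\log(1-r^2)\}$. This function is increasing, with $1-1/a\le\psi'(a)\le1$. Put

$$\Theta(K)=\psi(\beta\sqrt K)-\psi(\beta)+\tfrac\gamma2\log K .$$

Then $\Theta(K)\le\frac{\beta+1}2(K-1)_+$, and $\Theta(1+p)=\beta p/2+o(1)$ when $p=O(1/\beta)$.

**First layer.** The constraint $K_1=y/\beta$ forces $\nu_1([-3/x,3/x])\ge y/(2\beta)$. Inequality (16) with $\tau=A\beta-\sqrt\beta$ gives $I(\nu_1)\ge Ay/2-o(1)$.

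This value is attained up to $o(1)$. Mix $\mathcal N(0,1)$ with the uniform law on $[(1+\eta)/x,2/x]$, giving the latter the weight $y/(2\beta)+O(1/x)$ for which $K_1=y/\beta$. The bound on $I$ follows from convexity of $\int\nu\log\nu$.

**Second layer.** We have $(K_2-1)_+\le\nu_2(|z|>\sqrt{\beta/y})$. For $y\le1-\eta$, inequality (16) gives

$$\Theta(K_2)-I(\nu_2)\le\log\big(1+2e^{(\beta+1)/2-\beta/(2y)}\big)=o(1),$$

and $\nu_2=\mathcal N(0,1)$ achieves $o(1)$.

For arbitrary $y$, mix $\mathcal N(0,\eta)$ with the uniform law on $\sqrt{\beta/y}\,[1+\eta,1+2\eta]$, giving the latter the weight $p=A'y/\beta$. The second moment is at most one, $I(\nu_2)\le-\frac12\log\eta+o(1)$, and $K_2=1+p+o(1/\beta)$.

**Two wells.** Let $\Xi(y)$ be the supremum at $K_1=y/\beta$, minus the constant $\psi(\beta)-\frac\gamma2\log\beta$. We have shown that

$$2\Xi(y)=\gamma\log y-Ay+o(1)\qquad\text{for }y\le1-\eta,$$

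$$2\Xi(y)\ge\gamma\log y+(A'-A)y+\log\eta-o(1)\qquad\text{for all }y .$$

The first limit is strictly decreasing on $[1-3\eta,1-\eta]$. The second tends to infinity with $y$. Take $y_-=1-3\eta$, then $y_+\ge2$ large, and finally $\beta$ large. Both $\Xi(y_-)$ and $\Xi(y_+)$ exceed the supremum of $\Xi$ on $[1-2\eta,1-\eta]$, and the measures which show this have $K_2>1/2$.

Define

$$E_\pm=\{|\beta\hat K_1-y_\pm|<\eta,\ \hat K_2>1/2\},\qquad E_0=\{1-2\eta\le\beta\hat K_1\le1-\eta\}.$$

For large $m$, we have $P(E_\pm)\ge e^{3cm}P(E_0)$ and $P(E_\pm)\ge e^{-Cm}$. The two initial laws are the normalized restrictions of $P$ to $E_\pm$. They are $b$-admissible for some $b$.

**Slow transitions.** Let $\chi$ be the continuous function of $\hat K_1$ that equals $0$ below $E_0$, equals $1$ above $E_0$, and is affine in between. Reversibility and the spectral theorem give

$$\int\mathbb E_W\big(\chi(W(t))-\chi(W)\big)^2\,dP(W)\le\frac{2t}m\int|\nabla\chi|^2dP\le Ct\,P(E_0).$$

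Under either initial law, $\mathbb E(\chi(W(t))-\chi(W(0)))^2\le Cte^{-3cm}$. Let $k_-$ and $k_+$ be the values of $\hat K_1$ at which $\chi$ equals $1/3$ and $2/3$. Markov's inequality concludes the proof. ∎

## Appendix D. Proof of Proposition 1

We use a classical obstruction to recovering a measure from some of its projections (see Bélisle et al., 1997).

Let $\pi_1$ be uniform on $\{k/\sqrt{11}:1\le k\le5\}$, which has unit second moment. The first feature map is

$$\phi_1(x)=5^{-1/2}\big(\tanh(kx/\sqrt{11})\big)_{k\le5}\in\mathbb R^5 .$$

Its coordinates are linearly independent rational functions of $e^{2x/\sqrt{11}}$. The five coordinates of $a\phi_1(x)+a'\phi_1(x')$ are thus rational functions of four variables, so a non-zero real polynomial $p$ vanishes on all these vectors. They form a cone, so $p$ may be taken homogeneous. After multiplication by a monomial, its degree is at least three.

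Let $\pi_2=\mathcal N(0,\mathrm{Id}_5)$. Define $\pi_2'$ by adding $\epsilon\,p(\partial)\zeta$ to its density, where $\zeta\neq0$ is smooth and compactly supported. For small $\epsilon>0$, the result is positive. The perturbation is non-zero and integrates to zero against polynomials of degree at most two. Hence $\pi_2'$ is a centered probability measure with identity covariance, and it is not Gaussian.

The Fourier transform of the perturbation is a multiple of $p\hat\zeta$. It therefore vanishes at every $a\phi_1(x)+a'\phi_1(x')$. It follows that the pair $(\langle w,\phi_1(x)\rangle,\langle w,\phi_1(x')\rangle)$ has the same law under $\pi_2$ and $\pi_2'$, for all $x,x'$. The two second-layer kernels coincide, and any function in their common reproducing kernel Hilbert space can serve as the output of both networks. ∎
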